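# A necessary and sufficient condition for exact recovery by an arbitrary convex regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dossal proved that, for a real matrix in general position, the vectors recovered by ℓ₁ minimization form the closure of the set defined by Fuchs's condition. We extend this identity to every closed convex regularizer whose set of minimizers has dimension smaller than the number of measurements. No polyhedrality, smoothness or semialgebraicity is needed. The matrix may be any prescribed full spark matrix, provided that its columns are multiplied by generic scalars. The result also holds over ℂ for phase invariant regularizers. Over ℝ, neither hypothesis can be removed, and the null set of exceptional scalars can have full Hausdorff dimension.

**Résumé**

*Nous étendons la caractérisation des vecteurs identifiables due à Dossal à toute régularisation convexe fermée dont l'ensemble des minimiseurs est de dimension strictement inférieure au nombre de mesures. Elle vaut pour toute matrice sans mineur maximal nul, après presque toute pondération de ses colonnes.*

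## 1. Introduction

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, let $\kappa=\dim_{\mathbb R}\mathbb K$, and let $A\in\mathbb K^{n\times N}$ with $1\le n<N$. Let $J:\mathbb K^N\to\mathbb R\cup\{+\infty\}$ be a *regularizer*: a closed proper convex function which, if $\mathbb K=\mathbb C$, satisfies $J(\omega x)=J(x)$ for all scalars $|\omega|=1$. We ask which vectors are recovered from their measurements by

$$\min_{x\in\operatorname{dom}J}J(x)\quad\text{subject to}\quad Ax=y.\qquad P(y)$$

A vector $x$ is *identifiable* if it is the only solution of $P(Ax)$. The set of these vectors is denoted by $\operatorname{Id}(A)$.

For the real ℓ₁ norm, Fuchs [11] showed that a vector $x$ with support $I$ is identifiable when $A_I$ is injective and

$$|\langle a_j,A_I(A_I^tA_I)^{-1}\operatorname{sign}(x_I)\rangle|<1\quad\text{for every column }a_j,\ j\notin I.$$

Call $\mathcal F$ the set of such vectors. Dossal's main theorem [3, Theorem 2.2] assumes that the signed columns of $A$ are in affine general position (GP). It states that all the problems $P(y)$ then have a unique solution, and that $\operatorname{Id}(A)=\operatorname{cl}\mathcal F$.

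Later work has followed three directions.

- Identifiability of a given vector has been characterized by the existence of a suitable dual vector for ℓ₁ [23], and by radial cones for general regularizers [9, 14].
- Uniqueness for all $y$ has been studied for the Lasso [18] and for polyhedral regularizers [2, 7, 12, 17]. For any real norm and almost every matrix, it follows from the results on shadow boundaries of Ewald, Larman and Rogers [8] and Zalgaller [22].
- Strict complementarity is known for generic conic programs [15] and under generic perturbations of convex or semialgebraic problems [5, 6].

To our knowledge, the identity $\operatorname{Id}(A)=\operatorname{cl}\mathcal F$ has not been established for general convex regularizers. We prove it, together with uniqueness for all $y$, using only $N$ generic parameters instead of $nN$.

We use the real inner product $\langle u,v\rangle=\operatorname{Re}u^*v$ and its norm $|\cdot|$. Affine hulls, relative interiors (ri), relative boundaries (rb) and dimensions are real unless stated otherwise. The symbol $\mathcal H^s$ denotes Hausdorff measure. Products $u\circ v$ and quotients $u/v$ are entrywise, and $A_d=A\operatorname{diag}(d)$. For a convex function $g$, put

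$$C_g(v)=\{x: v\in\partial g(x)\}.$$

This set is convex. A *certificate* of $x$ is a vector $p$ with $A^*p\in\partial J(x)$.

**Definition 1.1** *Let $p_F(x)$ be the element of least norm of the affine space $\{p:A^*p\in\operatorname{aff}\partial J(x)\}$, when this space is nonempty. The Fuchs set $\mathcal F(A)$ consists of the vectors $x$ for which $p_F(x)$ exists,*

$$A^*p_F(x)\in\operatorname{ri}\partial J(x),\quad\text{and}\quad A\text{ is injective on }C_J(A^*p_F(x)).$$

For the real ℓ₁ norm this is exactly $\mathcal F$. In general, $p_F$ is the linearized precertificate of Vaiter, Golbabaee, Fadili and Peyré [19]. They require injectivity on the whole subspace orthogonal to the directions of $\partial J(x)$. That is too strong for a necessary condition, since for the Euclidean norm it fails at every $x\ne0$.

**Definition 1.2** *Let $\chi$ be the convex indicator function of $\operatorname{cl}\operatorname{dom}J$. The matrix $A$ satisfies $(GP_J)$ if it is injective on $C_J(A^*p)$ for every $p$, and on $C_\chi(A^*p)$ for every $p\neq0$. It is full spark if any $n$ of its columns are linearly independent over $\mathbb K$.*

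For finite $J$, the condition involving $\chi$ says that $A$ is onto. For the real ℓ₁ norm, (GP) implies $(GP_J)$. Full spark does not depend on $J$. Examples are Vandermonde matrices with distinct nodes, and any $n$ rows of a Fourier matrix of prime order [1].

## 2. Contributions

The first result is deterministic.

**Theorem 2.1** *If $A$ satisfies $(GP_J)$, then every $P(y)$ has at most one solution, and every vector of $\operatorname{cl}\mathcal F(A)\cap\operatorname{dom}J$ is identifiable.*

Unlike for the real ℓ₁ norm, some hypothesis is needed for this inclusion. Take the ℓ₁ norm on $\mathbb C^4$ and $\ker A=\mathbb C(1,1,1,1)$. For $\omega=e^{i\alpha}$ with $0<\alpha<\pi/2$, the vector $(\omega,\bar\omega,-\omega,-\bar\omega)$ belongs to $\mathcal F(A)$. Its limit $(1,1,-1,-1)$ is not identifiable.

Our main result is the following.

**Theorem 2.2** *Let $A$ be any full spark matrix. Let $J$ be any regularizer such that $\operatorname{argmin}J$ is empty or has dimension less than $\kappa n$. Then, for Lebesgue almost every $d\in\mathbb K^N$:*

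*(i) $A_d$ satisfies $(GP_J)$, so that for this matrix every $P(y)$ has at most one solution;*

*(ii) $\operatorname{Id}(A_d)=\operatorname{cl}\mathcal F(A_d)\cap\operatorname{dom}J$;*

*(iii) $\mathcal H^{\kappa n}\big(\operatorname{Id}(A_d)\setminus\mathcal F(A_d)\big)=0$.*

*The exceptional set in (i) has Hausdorff dimension at most $\kappa N-\frac12$. As a consequence, (i) and (ii) also hold with $A_d$ replaced by almost every matrix of $\mathbb K^{n\times N}$.*

The theorem covers every norm, including the complex ℓ₁, group and nuclear norms. It also covers seminorms with a small kernel, such as isotropic total variation, and real norms combined with closed convex constraints. One may equally keep $A$ unchanged and use the weighted regularizer $J(x/d)$.

If $2\le n\le N-2$, the kernels of the matrices $A_d$ form a null subset of the Grassmannian. Statements about almost every matrix therefore give no information on them.

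For a norm, $A_d$ maps $\operatorname{Id}(A_d)$ onto $\mathbb K^n$, so this set has infinite $\mathcal H^{\kappa n}$ measure. Part (iii) then says that Fuchs's condition itself, without closure, holds at almost every identifiable vector.

Next we determine the real norms for which the local statement [3, Theorem 2.2(i)] holds with no exceptional matrices. Say that $J$ has *property (E)* if every subgradient of $J$ belongs to $\operatorname{ri}\partial J(z)$ for some $z$. For a norm, this means that all faces of the dual ball are exposed. The ℓ₁, group and nuclear norms have this property.

**Theorem 2.3**

*(i) Let $J$ be finite with property (E), and let $A$ be any matrix. If $x$ is identifiable and $P(y)$ has at most one solution for all $y$ near $Ax$, then $x\in\operatorname{cl}\mathcal F(A)$.*

*(ii) If a norm on $\mathbb R^N$ lacks property (E), this implication fails for some $n<N$, some $A$ and some $x$.*

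Theorems 2.1 and 2.3(i) contain Dossal's main theorem. The last result shows that Theorem 2.2 is sharp.

**Theorem 2.4** *Let $\mathbb K=\mathbb R$.*

*(i) If $A$ is not full spark, there is a finite regularizer with $\dim\operatorname{argmin}J<n$ for which Theorem 2.2(ii) fails for every $d$ without zero entries. If $A$ is full spark, there is one with $\dim\operatorname{argmin}J=n$.*

*(ii) If $N\ge n+2$, there is a norm such that, for every full spark $A$, the set of $d$ for which $\operatorname{Id}(A_d)\ne\operatorname{cl}\mathcal F(A_d)$ has Hausdorff dimension $N$.*

Since $(GP_J)$ fails only in dimension at most $N-\frac12$, the closure identity is not a consequence of uniqueness for all $y$.

## 3. Preliminary Lemmas

Besides standard convex analysis [16], we use three known facts.

**(F1)** For a proper convex function $f$ on $\mathbb R^m$, the set $\bigcup_x\operatorname{rb}\partial f(x)$ is Lebesgue null. This is [6, Theorem 3.3], which rests on Larman's theorem [13].

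**(F2)** Let $\Phi$ be locally Lipschitz from an open subset of $\mathbb R^{a+b}$ to $\mathbb R^a$, and let $T$ be a null subset of its domain. Then $\mathcal H^b(T\cap\Phi^{-1}(d))=0$ for almost every $d$ [10, 2.10.25].

**(F3)** A semialgebraic subset of $\mathbb R^a\times\mathbb R^b$ with finite fibers over $\mathbb R^a$ is a finite union of graphs of $C^1$ maps defined on $C^1$ submanifolds of $\mathbb R^a$ [4, Chapters 3 and 7]. It is therefore a countable union of graphs of Lipschitz maps.

Write $\Omega(A)$ for the interior of $A(\operatorname{dom}J)$.

**Lemma 3.1**

*(i) If $p$ is a certificate of $x$, the solutions of $P(Ax)$ are the points $z\in C_J(A^*p)$ with $Az=Ax$. In particular, $\mathcal F(A)\subset\operatorname{Id}(A)$.*

*(ii) A solution $x$ has a certificate if $J$ is finite or if $Ax\in\Omega(A)$. If $x\in\operatorname{dom}J$ and $Ax\notin\Omega(A)$, then $x\in C_\chi(A^*p)$ for some $p\ne0$.*

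*(iii) Let $p$ be the certificate of $x$ of least norm. If $A^*p\in\operatorname{ri}\partial J(x)$ and $A$ is injective on $C_J(A^*p)$, then $x\in\mathcal F(A)$.*

*Proof.* (i) The set $C_J(A^*p)$ consists of the minimizers of $J-\langle p,A\,\cdot\rangle$, and the linear term is constant on the feasible set.

(ii) In the first two cases, $x+\ker A$ meets $\operatorname{ri}\operatorname{dom}J$, so the sum rule applies [16, Theorems 6.6 and 23.8]. In the last case, take a hyperplane supporting $A(\operatorname{dom}J)$ at $Ax$.

(iii) All points near $p$ of the affine space in Definition 1.1 are certificates. So $p$ minimizes the norm on this space locally, hence globally, and $p=p_F(x)$. ∎

For $I\subset\{1,\dots,N\}$ with complement $Z$, write $x=(x_I,x_Z)$. Let $g_I$ be the closure of the convex function $x_I\mapsto\inf_\xi g(x_I,\xi)$.

**Lemma 3.2** *Suppose that a closed proper convex function $g$ has a subgradient at $x$ that vanishes on $Z$. Then $g_I$ is proper and*

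$$\partial g_I(x_I)=\{s:(s,0)\in\partial g(x)\}.$$

*Proof.* If $(s,0)\in\partial g(x)$, then for all $z$,
$$g(x)+\langle s,z_I-x_I\rangle\le g_I(z_I)\le g(z).$$
Thus $g_I$ is proper, $g_I(x_I)=g(x)$, and $s\in\partial g_I(x_I)$. The reverse inclusion follows from $g_I(x_I)=g(x)$ and $g_I(z_I)\le g(z)$. ∎

The next lemma replaces Sard's theorem, which is unavailable without smoothness. Its proof adapts to functions the covering by Macbeath regions used in [8].

**Lemma 3.3** *Let $g$ be closed, proper and convex on $\mathbb R^m$, and put*

$$\Sigma_g=\{(v,h): v\in\partial g(x+h)\cap\partial g(x-h)\text{ for some }x\}.$$

*Let $Y\subset\Sigma_g$, let $\psi:Y\to\mathbb R^m$ be Lipschitz, and let $c>0$. Suppose that for each $\zeta_0=(v_0,h_0)\in Y$ there is a unit vector $\nu$ such that*

$$|\langle\nu,\psi(\zeta)-\psi(\zeta_0)\rangle|\le c\big(|\langle v-v_0,h_0\rangle|+|\zeta-\zeta_0|^2\big)\quad\text{for all }\zeta=(v,h)\in Y.\tag{1}$$

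*Then $\psi(Y)$ has Hausdorff dimension at most $m-\frac12$.*

*Proof.* Let $f$ be the Moreau envelope of $g$. It is convex with a 1-Lipschitz gradient, and $\nabla f(x+v)=v$ whenever $v\in\partial g(x)$. So each $(v,h)\in\Sigma_g$ has a *center* $z$ such that $\nabla f=v$ on $[z-h,z+h]$. Taking a countable union, we may assume that $|z|,|h|\le R$ throughout $Y$, with $R\ge1$.

For $0<\delta<1$, define

$$M(z)=\{u:|u|\le R,\quad f(z\pm u)-f(z)\mp\langle\nabla f(z),u\rangle\le\delta^2\text{ for both signs}\}.$$

This symmetric convex body contains the ball of radius $\delta$. If $z$ is a center of $(v,h)\in Y$, then $h\in M(z)$.

*Step 1: comparison of neighboring bodies.* Suppose that $z+a=z'+a'$ with $a\in\frac12M(z)$ and $a'\in\frac12M(z')$. We claim that

$$|\langle\nabla f(z')-\nabla f(z),u\rangle|\le4\delta^2\quad\text{and}\quad u\in20M(z)\qquad\text{for all }u\in M(z').\tag{2}$$

Subtracting an affine function, assume that $f(z)=0$ and $\nabla f(z)=0$, so that $f\ge0$. Let $\rho$ be the affine function tangent to $f$ at $z'$, plus $\delta^2$. On $z'+M(z')$ we have $0\le f\le\rho$. By symmetry, $|\langle\nabla f(z'),u\rangle|\le\rho(z')$ for $u\in M(z')$. Hence

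$$\tfrac12\rho(z')\le\rho(z'+a')\le f(z+a)+\delta^2\le2\delta^2.$$

This proves the first assertion, and shows that $f\le8\delta^2$ on $z'+M(z')$. Since

$$z\pm u/4=\tfrac12(z-a)+\tfrac12(z'+a'\pm u/2),$$

convexity gives $f(z\pm u/4)\le5\delta^2$, and then $f(z\pm u/20)\le\delta^2$. This proves (2).

*Step 2: covering.* Choose a maximal family of points $|z_i|\le R$ for which the sets $z_i+\frac12M(z_i)$ are disjoint. The family is finite, and $\sum_i\operatorname{vol}M(z_i)=O(1)$ uniformly in $\delta$.

As $M(z_i)$ contains the ball of radius $\delta$, a volume comparison covers $20M(z_i)$ by $O(\delta^{-m}\operatorname{vol}M(z_i))$ balls of radius $\delta$. There are $O(\delta^{-m})$ balls in total.

Put $v_i=\nabla f(z_i)$. By maximality and (2), each $(v,h)\in Y$ has an index $i$ with

$$|v-v_i|\le4\delta,\qquad|\langle v-v_i,h\rangle|\le4\delta^2,\qquad h\in20M(z_i).$$

Partition $Y$ into $O(\delta^{-m})$ classes according to $i$ and to a ball containing $h$. Two elements $(v,h)$ and $(v_0,h_0)$ of one class satisfy $|v-v_0|\le8\delta$, $|h-h_0|\le2\delta$, and

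$$|\langle v-v_0,h_0\rangle|\le|\langle v-v_i,h\rangle|+|v-v_i||h_0-h|+|\langle v_0-v_i,h_0\rangle|\le16\delta^2.$$

By (1), the image of a class has diameter $O(\delta)$ and lies in a slab of width $O(\delta^2)$. It is covered by $O(\delta^{-(m-1)})$ balls of radius $r=\delta^2$. Thus $\psi(Y)$ is covered by $O(r^{-(m-1/2)})$ balls of radius $r$, for every small $r$. ∎

The following lemma explains why scaling the columns is enough. It is related to the finiteness of the critical set of a product of powers of linear forms [20].

**Lemma 3.4** *Let $A$ be full spark.*

*(i) If $q\in\operatorname{Im}A^*$ and $k\in\ker A$ are nonzero, then $q\circ k\ne0$.*

*(ii) Let $v,h\in\mathbb K^I$ be nonzero vectors with no common zero entry. Up to a scalar factor, there are only finitely many $d\in(\mathbb K\setminus\{0\})^I$ such that, after extension by zeros,*

$$q=v/\bar d\in\operatorname{Im}A^*\qquad\text{and}\qquad k=d\circ h\in\ker A.\tag{3}$$

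*Proof.* We may work over $\mathbb C$, since a real full spark matrix remains full spark over $\mathbb C$.

(i) The vector $q$ has at most $n-1$ zero entries, while $k$ has at least $n+1$ nonzero entries.

(ii) Let $\mathcal M=\{\bar qk^t:q\in\operatorname{Im}A^*,\ k\in\ker A\}$. This is the set of matrices of rank at most one with columns in $\operatorname{Im}A^t$ and rows in $\ker A$. It is therefore a closed complex algebraic cone.

By (i), no nonzero element of $\mathcal M$ has zero diagonal. By compactness, $\|M\|\le C|\operatorname{diag}M|$ on $\mathcal M$. Hence
$$\{M\in\mathcal M:\operatorname{diag}M=\bar v\circ h\}$$
is a bounded complex affine algebraic set, and so it is finite.

Each solution of (3) gives an element $\bar qk^t$ of this set. If $d$ and $d'$ give the same element, then $k'=\lambda k$ and $\bar q'=\bar q/\lambda$ for some $\lambda\neq0$. Thus $d'_i=\lambda d_i$ whenever $h_i\ne0$ or $v_i\ne0$, that is, for all $i\in I$. ∎

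**Lemma 3.5** *Let $A$ be full spark and let $g$ be a regularizer. Outside a set of $d$ of Hausdorff dimension at most $\kappa N-\frac12$, the matrix $A_d$ is injective on $C_g(A_d^*p)$ for every $p\ne0$.*

*Proof.* Discard the vectors $d$ with a zero entry. If $d$ is exceptional, there are $p\ne0$, $h\ne0$ and $x$ with

$$v=A_d^*p\in\partial g(x+h)\cap\partial g(x-h),\qquad A_dh=0.$$

Here $v\neq0$ because $A_d$ is onto. Let $I$ be the union of the supports of $v$ and $h$, and choose $l$ with $h_l\ne0$.

We may multiply $h$ by any nonzero number in $[-1,1]$. If $\mathbb K=\mathbb C$, we may also multiply $(x,p,v,h)$ by a unimodular scalar. We can therefore arrange that $d_l=jh_l$ for some positive integer $j$.

There are countably many triples $(I,l,j)$, so we fix one. It suffices to show that the corresponding vectors $d_I$ form a set of dimension at most $\kappa|I|-\frac12$, since the other coordinates add at most $\kappa(N-|I|)$. From now on, restrict $v,h,d$ to $I$. By Lemma 3.2, $(v,h)\in\Sigma_{g_I}$.

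Consider all triples $(v,h,d)$ that satisfy the conditions of Lemma 3.4(ii) and $d_l=jh_l$. They form a semialgebraic set, which does not depend on $g$. Its fibers over $(v,h)$ are finite, because $d_l=jh_l$ fixes the scalar factor. By (F3), it is a countable union of Lipschitz graphs $d=\psi(v,h)$.

Subdividing these graphs, we may assume that $|v|$, $|h|$, $|d_i|$, $1/|d_i|$ and $1/|q\circ\bar h|$ are bounded on each of them. The last quantity is finite by Lemma 3.4(i). Then $q=v/\bar d$ is also a Lipschitz function of $\zeta=(v,h)$.

Take two points of one graph. We have
$$v-v_0=\bar d_0\circ(q-q_0)+(\bar d-\bar d_0)\circ q.$$
By (3), $\langle\bar d_0\circ(q-q_0),h_0\rangle=\langle q-q_0,k_0\rangle=0$. Therefore

$$\langle v-v_0,h_0\rangle=\langle q\circ\bar h_0,d-d_0\rangle=\langle q_0\circ\bar h_0,d-d_0\rangle+O(|\zeta-\zeta_0|^2).$$

This is (1), with $\nu$ proportional to $q_0\circ\bar h_0$. Apply Lemma 3.3 to the intersection of $\Sigma_{g_I}$ with the domain of $\psi$. ∎

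The use of Larman's theorem to obtain nondegeneracy goes back to [15]. Here it must be applied to the marginals $g_I$, because scaling the columns does not move the zero entries of $A^*p$.

**Lemma 3.6** *Let $A$ be full spark. For almost every $d$, the following two sets are $\mathcal H^{\kappa n}$-null:*

$$\mathcal N(A_d)=\{x:A_d^*p\in\operatorname{rb}\partial J(x)\text{ for some }p\ne0\},\qquad\mathcal S(A_d)=\bigcup_{p\ne0}C_\chi(A_d^*p).$$

*Proof.* Let $g$ be $J$ or $\chi$, and let $d$ have no zero entry. Suppose that $v=\bar d\circ q\in\partial g(x)$, where $q=A^*p\ne0$. Let $I$ be the support of $q$ and $Z$ its complement. We treat each of the finitely many possible sets $I$ separately.

By full spark, the vectors of $\operatorname{Im}A^*$ with support $I$ form an open subset $L_I$ of a vector space of dimension $n-|Z|\ge1$ over $\mathbb K$. Let $\Pi$ be the proximal map of $g_I$, which is 1-Lipschitz. By Lemma 3.2, the vector $w=x_I+v_I$ satisfies $\Pi w=x_I$. Thus

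$$x=(\Pi w,\xi),\qquad d=\Big(\overline{(w-\Pi w)/q_I},\ e\Big)\tag{4}$$

for some $(w,\xi,q,e)\in\mathbb K^I\times\mathbb K^Z\times L_I\times\mathbb K^Z$.

This parameter space has dimension $\kappa(N+n)$, and both maps in (4) are locally Lipschitz. It suffices to show that the pairs $(x,d)$ in question come from a null set of parameters. Indeed, by (F2), the fiber of that set over almost every $d$ is then $\mathcal H^{\kappa n}$-null, and so is its image under the map giving $x$.

For $\mathcal S(A_d)$, take $g=\chi$. Its subdifferentials are cones, so we may impose $|q|=1$. This defines a null set of parameters.

For $\mathcal N(A_d)$, take $g=J$ and consider
$$S=\{(w,\xi):(w-\Pi w,0)\in\partial J(\Pi w,\xi)\}.$$
This set is closed and its sections $S_w$ are convex. The pairs with $\xi\in\operatorname{int}S_w$ form a countable union of closed sets. The other pairs of $S$ therefore form a Borel set. It is null by Fubini's theorem, since boundaries of convex sets are null. If $Z=\emptyset$, there are no such other pairs.

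Now let $\xi\in\operatorname{int}S_w$. Every point of $S_w$ minimizes $J(\Pi w,\cdot)$, so this function is constant near $\xi$. All subgradients of $J$ at $x$ consequently vanish on $Z$. Lemma 3.2 gives $\partial J(x)=\partial g_I(x_I)\times\{0\}$. Hence $v\in\operatorname{rb}\partial J(x)$ implies

$$w\in\operatorname{rb}\partial\big(g_I+\tfrac12|\cdot|^2\big)(x_I).$$

By (F1), this confines $w$ to a null set. ∎

The last lemma produces the counterexamples.

**Lemma 3.7** *Let $J$ be a norm on $\mathbb R^N$ and let $v=A^tp$. Suppose that $A$ maps $\operatorname{span}C_J(v)$ bijectively onto $\mathbb R^n$, and that $v\notin\operatorname{ri}\partial J(x)$ for all $x\in\operatorname{ri}C_J(v)$. Then $P(y)$ has a unique solution for every $y$ in the open set $U=A(\operatorname{ri}C_J(v))$. Moreover,*

$$\operatorname{ri}C_J(v)\subset\operatorname{Id}(A)\setminus\operatorname{cl}\mathcal F(A).$$

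*Proof.* By Lemma 3.1(i), for $y\in U$ the only solution of $P(y)$ is the preimage of $y$ in $\operatorname{ri}C_J(v)$. The optimal value is $\langle p,y\rangle$.

Any certificate of this solution is a subgradient of the value function at $y$, so it equals $p$. Hence the solution is not in $\mathcal F(A)$. As $\mathcal F(A)$ consists of solutions, it does not meet the open set $A^{-1}(U)$. ∎

## 4. Proofs

### 4.1. Proof of Theorem 2.1

First suppose that $x\in\operatorname{dom}J\cap C_\chi(A^*p)$ with $p\ne0$. This means that $x$ maximizes $\langle p,A\,\cdot\rangle$ on $\operatorname{dom}J$. Every feasible point of $P(Ax)$ does so as well. By $(GP_J)$, $x$ is the only feasible point, and it is identifiable.

By Lemma 3.1(ii), any other solution has a certificate. It is then identifiable by Lemma 3.1(i) and $(GP_J)$. This proves uniqueness.

Now let $x_k\in\mathcal F(A)$ converge to $x\in\operatorname{dom}J$, and put $p_k=p_F(x_k)$. If a subsequence of $(p_k)$ converges, its limit is a certificate of $x$, because $\partial J$ has a closed graph. Then $x$ is identifiable.

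Otherwise $|p_k|\to\infty$, and we may assume that $p_k/|p_k|\to p$. For $z\in\operatorname{dom}J$,
$$\langle A^*p_k,z-x_k\rangle\le J(z)-J(x_k).$$
The right side is bounded above, by lower semicontinuity. Dividing by $|p_k|$ and passing to the limit gives $x\in C_\chi(A^*p)$ with $|p|=1$. So $x$ is again identifiable. ∎

### 4.2. Proof of Theorem 2.2

**(i)** Lemma 3.5, applied to $J$ and to $\chi$, deals with all $p\ne0$. It remains to obtain injectivity on $C_J(0)=\operatorname{argmin}J$ when this set is nonempty.

Its direction space is a $\mathbb K$-subspace, by phase invariance if $\mathbb K=\mathbb C$. It is contained in the range of an injective matrix $W\in\mathbb K^{N\times n}$. The Cauchy–Binet formula gives

$$\det(A_dW)=\sum_{|T|=n}\det(A_T)\det(W^T)\prod_{i\in T}d_i,$$

where $W^T$ here denotes the submatrix with rows in $T$. All the minors $\det A_T$ are nonzero, and some minor of $W$ is nonzero. So this polynomial is nonzero, and its zero set has dimension at most $\kappa N-1$. This proves (i) and the dimension bound.

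Fix $d$ satisfying (i) and the conclusion of Lemma 3.6, and put $B=A_d$.

**(iii)** Let $x$ be a solution with $Bx\in\Omega(B)$ and $x\notin\operatorname{argmin}J\cup\mathcal N(B)$. By Lemma 3.1(ii), it has a certificate $p$ of least norm. We have $p\ne0$, hence $B^*p\in\operatorname{ri}\partial J(x)$. Lemma 3.1(iii) gives $x\in\mathcal F(B)$.

Solutions with $Bx\notin\Omega(B)$ lie in $\mathcal S(B)$. Therefore
$$\operatorname{Id}(B)\setminus\mathcal F(B)\subset\operatorname{argmin}J\cup\mathcal N(B)\cup\mathcal S(B).$$
All three sets on the right are $\mathcal H^{\kappa n}$-null.

**(ii)** We use only that $B$ satisfies $(GP_J)$ and that $B(\mathcal N(B))$ is Lebesgue null. By Theorem 2.1, it remains to show that each identifiable $x$ belongs to $\operatorname{cl}\mathcal F(B)$.

*Case 1: $\Omega(B)=\emptyset$.* There is $p\ne0$ such that $\langle p,B\,\cdot\rangle$ is constant on $\operatorname{dom}J$. By $(GP_J)$, $B$ is injective on $\operatorname{dom}J$, hence on its direction space $E$. Thus $\operatorname{Im}B^*+E^\perp=\mathbb K^N$.

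The restriction of $J$ to $\operatorname{ri}\operatorname{dom}J$ is differentiable at a dense set of points $z$. At such a point, $\partial J(z)$ is a translate of $E^\perp$. It equals its relative interior and meets $\operatorname{Im}B^*$, so $z\in\mathcal F(B)$. Hence $\mathcal F(B)$ is dense in $\operatorname{dom}J$.

*Case 2: $\Omega(B)\neq\emptyset$.* The closed convex sets $\{z:J(z)\le c,\ |Bz|\le c\}$ are compact. Indeed, a nonzero recession direction $h$ would lie in $\ker B$ and satisfy $J(x+h)\le J(x)$ [16, Theorem 8.7]. This would contradict the identifiability of $x$.

Thus every feasible problem $P(y)$ has a solution. Its value $V(y)$ is convex in $y$, and is finite and continuous on $\Omega(B)$.

Fix $y'\in\Omega(B)$. For $0<t\le1$, the point $y_t=(1-t)Bx+ty'$ lies in $\Omega(B)$, and
$$V(y_t)\le(1-t)J(x)+tV(y').$$
The set $B(\operatorname{argmin}J\cup\mathcal N(B))$ is null. Perturbing the points $y_t$, we obtain points $y^k\in\Omega(B)$ outside this set with

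$$y^k\to Bx,\qquad\limsup_k V(y^k)\le J(x).$$

The solution $x^k$ of $P(y^k)$ belongs to $\mathcal F(B)$, by the first paragraph of (iii). The sequence $(x^k)$ is bounded, by the compactness just proved. By lower semicontinuity, each of its cluster points solves $P(Bx)$. Hence $x^k\to x$.

**Almost every matrix.** We check the measurability needed for Fubini's theorem. Subdifferentials have closed graphs, so the set of matrices violating $(GP_J)$ is σ-compact.

A vector $v\in\partial J(x)$ lies in $\operatorname{rb}\partial J(x)$ exactly when, for each integer $j\geq1$, there is $s\in\partial J(x)$ with $|s-v|<1$ and $v-(s-v)/j\notin\partial J(x)$. For each $j$, this defines a σ-compact set of pairs $(x,v)$. Consequently
$$\mathcal D=\{(B,y):y\in B(\mathcal N(B))\}$$
is the projection of a Borel set. It is Lebesgue measurable, as are its continuous preimages.

Almost every $A$ is full spark. By Fubini's theorem, there is a vector $d$ without zero entries such that $A_d$ satisfies $(GP_J)$ for almost every $A$, and $(A_d,y)\notin\mathcal D$ for almost every $(A,y)$. The map $A\mapsto A_d$ is a linear isomorphism. So almost every matrix $B$ has the two properties used in (ii). ∎

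### 4.3. Proof of Theorem 2.3

**(i)** The argument is a general form of the extension of the support used in [3]. Let $p$ be the certificate of $x$ of least norm, and put $v=A^*p$.

First, $A$ is injective on $C_J(v)$. Otherwise, take distinct $a,a'\in C_J(v)$ with $Aa=Aa'$. For small $t>0$, the points $(1-t)x+ta$ and $(1-t)x+ta'$ are distinct solutions for the same data near $Ax$, which is excluded.

Choose $z$ with $v\in\operatorname{ri}\partial J(z)$. On $\partial J(z)$, the linear form $s\mapsto\langle s,x-z\rangle$ is at most $J(x)-J(z)$. Equality holds at the relative interior point $v$, hence everywhere. This gives $\partial J(z)\subset\partial J(x)$.

Since $J$ is affine on $[x,z]$, the points $x_t=(1-t)x+tz$ with $0<t<1$ satisfy
$$\partial J(x_t)=\partial J(x)\cap\partial J(z)=\partial J(z).$$
So $p$ is also the certificate of $x_t$ of least norm, and $v\in\operatorname{ri}\partial J(x_t)$. Lemma 3.1(iii) gives $x_t\in\mathcal F(A)$. Let $t\to0$.

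**(ii)** Let $v$ be a subgradient that lies in no set $\operatorname{ri}\partial J(z)$. It is on the boundary of the dual ball $\partial J(0)$. Hence $E=\operatorname{span}C_J(v)$ has dimension $n\ge1$, and $v$ is not orthogonal to $E$. Also $n<N$, since otherwise $\partial J=\{v\}$ in the interior of $C_J(v)$.

Choose a complement of $E$ contained in $v^\perp$, and an $n\times N$ matrix $A$ with this kernel. Then $v\in\operatorname{Im}A^t$, and Lemma 3.7 applies. ∎

### 4.4. Proof of Theorem 2.4

**(i)** Let $T$ index a linearly dependent set of columns of least cardinality. Then $|T|\le n$ if $A$ is not full spark, and $|T|=n+1$ if it is. Pick $i\in T$ and put

$$J(x)=\max(x_i,0)+x_i^2+\sum_{j\notin T}x_j^2.$$

The minimizers of $J$ are the vectors supported in $T\setminus\{i\}$. They form a space of dimension $|T|-1$ on which $A_d$ is injective. So $0$ is identifiable.

If $v=A_d^tp\in\partial J(x)$, then $v$ vanishes on $T\setminus\{i\}$. The column $a_i$ is a combination of the columns indexed by this set, so $v_i=0$. This forces $x_i=0$, and $v_i$ is then an endpoint of the factor $[0,1]$ of $\partial J(x)$. Hence $\mathcal F(A_d)=\emptyset$.

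**(ii)** There is a continuous real function on an interval whose graph has Hausdorff dimension 2 [21]. After rescaling and extending it, we obtain a continuous $\beta:[0,1]\to(0,\infty)$ whose graph over $[\frac14,\frac12]$ has dimension 2. By compactness, there is $\sigma_0\in[\frac14,\frac12]$ such that the graph has dimension 2 over every neighborhood of $\sigma_0$.

Put $k=N-n\ge2$ and write $x=(x',s,x'')\in\mathbb R^k\times\mathbb R\times\mathbb R^{n-1}$. Define the norm

$$J(x)=|(x',s)|+\max_{|u|=1}\big(\langle u,x'\rangle+\beta(u_1^2)|s|\big)+\|x''\|_1.$$

For a unit vector $u\in\mathbb R^k$, let $v_u=(2u,\beta(u_1^2),\mathbf 1)$. At $x=(\lambda u,0,x'')$, with $\lambda>0$ and all entries of $x''$ positive, we have

$$\partial J(x)=\{2u\}\times[-\beta(u_1^2),\beta(u_1^2)]\times\{\mathbf 1\}.$$

So $v_u$ is an endpoint of this segment. Each of the three convex terms of $J$ must be linear on the cone $C_J(v_u)$. The Euclidean term confines $(x',s)$ to a ray, and therefore

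$$C_J(v_u)=\mathbb R_+u\times\{0\}\times\mathbb R_+^{n-1}.$$

Split a full spark matrix as $A=(A',a,A'')$, and similarly $A_d=(A_d',a_d,A_d'')$. By Lemma 3.7, the closure identity fails for $A_d$ whenever, for some $u$,

$$v_u\in\operatorname{Im}A_d^t\quad\text{and}\quad\text{the }n\times n\text{ matrix }(A_d'u,\ A_d'')\text{ is invertible}.\tag{5}$$

We show that (5) holds for a set of $d$ of dimension $N$.

Take $r\ne0$ orthogonal to the columns of $A''$. By full spark, $r$ is not orthogonal to any other column. Choose $p^0$ near $r$ such that $q=A^tp^0$ has no zero entry and $\langle r,a_i\rangle/q_i>0$ for $i\le k$. Choose a unit vector $u^0$ without zero entries and with $(u_1^0)^2=\sigma_0$. Put

$$\Delta(u,t)=(2u,t,\mathbf 1)/q,\qquad d^0=\Delta(u^0,\beta(\sigma_0)).$$

The matrix $(A_{d^0}'u^0,A_{d^0}'')$ is invertible, because

$$\langle r,A_{d^0}'u^0\rangle=2\sum_{i\le k}(u_i^0)^2\,\frac{\langle r,a_i\rangle}{q_i}>0.$$

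Consider the following $n$ equations in $p$:
$$|(A_d')^tp|=2,\qquad(A_d'')^tp=\mathbf 1.$$
They hold at $(d^0,p^0)$, where their Jacobian is the transpose of this invertible matrix. The implicit function theorem gives a smooth, locally unique solution $p(d)$. Write

$$A_d^tp(d)=(2u(d),t(d),\mathbf 1),\qquad|u(d)|=1.$$

By local uniqueness, $p(\Delta(u,t))=p^0$ for $(u,t)$ near $(u^0,\beta(\sigma_0))$ with $|u|=1$. So $\Delta$ is a local right inverse of $d\mapsto(u(d),t(d))$. Since $0<\sigma_0<1$, it follows that

$$d\mapsto(u_1(d)^2,\ t(d))\in\mathbb R^2$$

is a submersion near $d^0$.

The preimage of the graph of $\beta$ under this map is locally diffeomorphic to the product of that graph with $\mathbb R^{N-2}$. It therefore has Hausdorff dimension $N$ in every neighborhood of $d^0$. All its points close enough to $d^0$ satisfy (5). ∎
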